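\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\NW}{\mathrm{NW}}

\begin{document}

\title{The Nash Welfare of Competitive Equilibria with Equal Incomes\\ for Indivisible Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With additive utilities, a fractional competitive equilibrium with equal incomes (CEEI-FRAC) maximizes Nash welfare, the geometric mean of the utilities. Its discrete counterpart (CEEI-DISC) need not even be Pareto optimal. We ask how much it can lose when it exists. For additive, and more generally XOS, utilities, every discrete CEEI-DISC assignment is within a factor $2$ of the best Nash welfare of a discrete assignment. For subadditive utilities the factor is $18^{1/4}$. Both constants are tight as the number of agents grows. For additive utilities, we also show that the worst-case factor against CEEI-FRAC lies between $2.05$ and $2.07$, and that the worst-case violation of proportional fairness is exactly $2+\frac12+\frac16+\frac1{42}+\cdots\approx 2.691$.
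\end{abstract}

\maketitle

\section{Introduction}

In a competitive equilibrium with equal incomes (CEEI), the objects carry prices, each agent takes a best bundle among those that cost at most one, and the market clears. When the objects are indivisible, Aziz~\cite{Aziz} distinguishes two versions of the concept. Under CEEI-DISC, the version studied in~\cite{BL,Budish}, an agent compares her bundle with the other affordable sets of objects. Under CEEI-FRAC, the assignment must be an equilibrium of the market in which the objects are divisible. For additive utilities, CEEI-FRAC is equivalent to maximizing Nash welfare over fractional assignments, whereas CEEI-DISC does not imply Pareto optimality. Deciding whether a discrete assignment of either kind exists is NP-hard~\cite{Aziz,BHM}.

The two notions are therefore different, but \emph{how far apart can they be?} In particular, does every CEEI-DISC assignment achieve a constant fraction of the optimal Nash welfare? The question does not appear to have been considered. The closest result that we know is due to Garg, Tao and V\'egh~\cite{GTV}. They prove that for \emph{divisible} goods and concave utilities, every competitive equilibrium is within a tight factor $e^{1/e}\approx1.445$ of the optimum. Their theorem does not apply here, because a best affordable set may be much worse than a best affordable fractional bundle. Work on indivisible objects has instead constructed particular fair assignments of high Nash welfare~\cite{BKV,BS}, or made a fractional equilibrium discrete by changing the budgets~\cite{BK}.

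We show that the answer is a factor of exactly $2$ when utilities are additive and the comparison is with discrete assignments. The upper bound extends to XOS utilities, and hence to submodular ones. The lower bound holds even if one may select the best CEEI-DISC assignment. For subadditive utilities the exact factor is $18^{1/4}\approx2.0598$. We then compare CEEI-DISC with fractional assignments under additive utilities. The worst-case factor for Nash welfare rises to a value between $2.05$ and $2.07$, which we do not determine exactly. For proportional fairness, the first-order condition that characterizes CEEI-FRAC, we do find the exact factor, $2.691\ldots$. All these constants are suprema over instances with any number of agents.

The proofs view an equilibrium as a packing of the objects into $n$ bins, with prices as sizes, and they borrow from the bin packing literature. Weights that are linear in the size, with a bonus for sizes above one half, are used by Epstein~\cite{Epstein} to bound the price of clustering. The shifted pairs and triples of sizes near one half in our examples are due to Azar et al.~\cite{AESV}. The harmonic weights and the constant $1.691\ldots$ in Section~\ref{sec:frac} are classical~\cite{LL}.

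\section{Preliminaries}

There is a set $N=\{1,\ldots,n\}$ of agents and a finite set $O$ of objects. Agent $i$ has a monotone utility function $u_i$ on the subsets of $O$, with $u_i(\emptyset)=0$ and $u_i(O)>0$. It is \emph{additive} if $u_i(S)=\sum_{o\in S}u_i(o)$, and \emph{XOS} if it is a pointwise maximum of finitely many nonnegative additive functions. It is \emph{subadditive} if $u_i(S\cup T)\le u_i(S)+u_i(T)$ for all $S$ and $T$. Each of these classes contains the previous one. In additive examples, unspecified utilities are zero.

A \emph{fractional assignment} $y$ consists of vectors $y_1,\ldots,y_n\in[0,1]^O$ that sum to the all-ones vector. It is \emph{discrete} if all entries are $0$ or $1$. We identify sets with their indicator vectors and extend additive functions linearly to $[0,1]^O$. The \emph{Nash welfare} of $y$ is
\[
\NW(y)=\Bigl(\prod_{i\in N}u_i(y_i)\Bigr)^{1/n},
\]
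the $n$-th root of the product used in~\cite{Aziz}.

Given nonnegative prices $p$, a set $S$ is \emph{affordable} if $p(S)=\sum_{o\in S}p(o)\le1$. A discrete assignment $x$ is \emph{CEEI-DISC} if, for some prices, each $x_i$ is affordable and maximizes $u_i$ over the affordable sets. In this paper CEEI-DISC assignments are always discrete. They are envy-free, since every agent can afford every other agent's bundle.

For additive utilities, an assignment is \emph{CEEI-FRAC} if it is an equilibrium of the linear Fisher market with unit budgets. This means that, for some prices, each agent spends exactly one unit, and only on objects that maximize her utility per unit of price.

\begin{fact}[\cite{EG,Aziz}]\label{fact:eg}
For additive utilities, an assignment is CEEI-FRAC if and only if it maximizes Nash welfare over all fractional assignments.
\end{fact}

An object is \emph{large} if its price exceeds $\frac12$, and \emph{small} otherwise. For $z\in[0,1]^O$, let
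\[
\ell(z)=\sum_{o\text{ large}}z_o,\qquad s(z)=\sum_{o\text{ small}}p(o)z_o .
\]
Then $p(z)\ge s(z)+\ell(z)/2$. A nonnegative set function is \emph{normalized} if it is at most $1$ on every affordable set.

\begin{fact}\label{fact:basic}
Let $x$ be CEEI-DISC with prices $p$, for subadditive utilities. Then every single object is affordable, $p(O)\le n$ and $\ell(O)\le n$. Moreover, $u_i(x_i)>0$ and $v_i:=u_i/u_i(x_i)$ is normalized for every agent $i$.
\end{fact}

Indeed, the bundles of $x$ partition $O$ into $n$ affordable sets, each with at most one large object. By subadditivity, each agent has positive utility for some single object, and she can afford it.

We keep the notation $v_i$ throughout, so that $\NW(y)/\NW(x)$ is the geometric mean of the numbers $v_i(y_i)$. In all lemmas, the prices lie in $[0,1]$.

\section{CEEI-DISC}

We first bound the value of a normalized function on bundles that need not be affordable.

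\begin{lemma}\label{lem:small}
Let $v$ be additive and normalized, and let $z\in[0,1]^O$ be supported on small objects. If $\frac12\le p(z)\le1$, then $v(z)\le p(z)+\frac12$. If $p(z)\ge1$, then $v(z)\le\frac32p(z)$.
\end{lemma}

\begin{proof}
If the set of all small objects is affordable, then $v(z)\le1$ and we are done. Assume that it is not. Let $f(t)$ be the maximum value of a fractional bundle of small objects with price at most $t$. The function $f$ is nonnegative, nondecreasing and concave. The maximum is attained by taking objects in nonincreasing order of value per unit of price, with free objects first. Let $A$ be the longest affordable prefix of this order and let $o$ be the next object. Then $p(A)>\frac12$ and $f(p(A))=v(A)\le1$, and $f$ is affine on $[p(A),1]$.

We show that $f(1)\le\frac32$. If $p(A)\ge\frac23$, concavity gives $f(1)\le v(A)/p(A)\le\frac32$. Otherwise, let $A_1$ be an inclusion-minimal subset of $A$ with price at least $\frac16$, and let $A_2=A\setminus A_1$. The set $A_1$ is a singleton or has price below $\frac13$. Hence each of $A_1$, $A_2$ and $\{o\}$ costs at most $\frac12$, and the union of any two has value at most $1$. Adding these three inequalities gives $f(1)\le v(A\cup\{o\})\le\frac32$.

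For $t\ge1$, concavity now gives $f(t)\le tf(1)\le\frac32t$. For $\frac12\le t\le p(A)$, we have $f(t)\le1\le t+\frac12$. Finally, $f(t)\le t+\frac12$ holds at both ends of $[p(A),1]$, and hence on the whole interval.
\end{proof}

\begin{lemma}\label{lem:large}
Let $v$ be additive and normalized, and let $S$ be a set with $s(S)\le1$ and $\ell=\ell(S)\ge1$. Then either $v(S)\le\ell$, or $v(S)\le\ell+1$ and $p(S)>(\ell+1)/2$.
\end{lemma}

\begin{proof}
Consider the set formed by the small objects of $S$ and one large object of $S$. If it is affordable, then $S$ is a union of $\ell$ affordable sets. If it is not, then $p(S)>1+(\ell-1)/2$, and $S$ is still a union of $\ell+1$ affordable sets.
\end{proof}

We can now prove the main guarantee. An agent's gain over her equilibrium bundle is charged to two resources, price and large objects. There are at most $n$ units of each.

\begin{theorem}\label{th:two}
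Suppose that the utilities are XOS, for example additive. If $x$ is CEEI-DISC, then $\NW(y)\le2\,\NW(x)$ for every discrete assignment $y$.
\end{theorem}

\begin{proof}
Let $w(S)=\frac45p(S)+\frac15\ell(S)$. We claim that every additive normalized $v$ satisfies
\begin{equation}\label{eq:key}
v(S)\le2^{w(S)}\qquad\text{for all }S\subseteq O.
\end{equation}
Write $s=s(S)$ and $\ell=\ell(S)$, so that $w(S)\ge\frac45s+\frac35\ell$. We use the inequality $t\le2^{8t/15}$ for $t\ge0$. It holds because the maximum of $(\log_2t)/t$ is $1/(e\ln2)<\frac8{15}$.

If $s>1$, then $v(S)\le\frac32s+\ell$ by Lemma~\ref{lem:small}, since each large object has value at most $1$. Thus $\frac8{15}v(S)\le w(S)$, which gives~\eqref{eq:key}. If $s\le1$ and $\ell=0$, then $v(S)\le1$.

If $s\le1$ and $\ell\ge1$, apply Lemma~\ref{lem:large}. In its first alternative we again have $\frac8{15}v(S)\le w(S)$. In the second, $v(S)\le\ell+1$ and $w(S)>\frac35\ell+\frac25$. For $\ell=1$ these read $v(S)\le2$ and $w(S)>1$. For $\ell\ge2$ we have $\frac35\ell+\frac25\ge\frac8{15}(\ell+1)$. This proves~\eqref{eq:key}.

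Since $v_i$ is XOS, there is a nonnegative additive $v\le v_i$ with $v(y_i)=v_i(y_i)$. This $v$ is normalized, so $v_i(y_i)\le2^{w(y_i)}$. By Fact~\ref{fact:basic},
\[
\prod_{i\in N}v_i(y_i)\le2^{w(O)}\le2^n.\qedhere
\]
\end{proof}

The constant cannot be improved by assuming that a discrete CEEI-FRAC assignment exists, or by choosing among the equilibria.

\begin{theorem}\label{th:twotight}
For every $n\ge2$ there are additive instances with $n$ agents of each of the following kinds.
\begin{enumerate}
\item[(i)] All object utilities are zero or one, and there are a CEEI-DISC assignment $x$ and a discrete CEEI-FRAC assignment $y$ with $\NW(y)=2^{1-1/n}\,\NW(x)$.
\item[(ii)] CEEI-DISC assignments exist and are all Pareto optimal among discrete assignments. Yet some discrete $y$ has $\NW(y)\ge(2-o(1))\NW(x)$ for every CEEI-DISC assignment $x$, as $n\to\infty$.
\end{enumerate}
\end{theorem}

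\begin{proof}
(i) The objects are $c$ and $a_i,b_i$ for $i<n$. Agent $i<n$ values $a_i$ and $b_i$ at $1$, and agent $n$ values $c$ at $1$. Give $a_i$ to agent $i$ at price $1$, and give the other $n$ objects to agent $n$ at price $1/n$ each. This assignment is CEEI-DISC. Giving each object to the only agent who values it is CEEI-FRAC by Fact~\ref{fact:eg}. It doubles $n-1$ utilities and preserves the last.

(ii) Let $k=n-1$. The objects are $a_1,\ldots,a_k$ and $b_1,\ldots,b_k$. Agent $i\le k$ values every $a_j$ at $1$ and $b_i$ at $1-1/n$. Agent $n$ values every $a_j$ at $k$ and every $b_j$ at $1$.

In an envy-free assignment, the first $k$ agents have utility at least $1$ and agent $n$ has utility at least $k$. These inequalities hold only if each of the first $k$ agents gets exactly one $a_j$ and agent $n$ gets all the $b_j$. Such assignments are therefore Pareto optimal. They are supported by the prices $p(a_j)=1$ and $p(b_j)=1/k$, so they are precisely the CEEI-DISC assignments. Moving $b_i$ to agent $i$ for each $i<k$ multiplies the product of the utilities by $(2-1/n)^{n-2}/(n-1)$. The $n$-th root of this number tends to $2$.
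\end{proof}

No constant guarantee follows from envy-freeness and Pareto optimality alone. Take objects $a_i$ and $b_{ij}$ for $i\le k$ and $j\le L$. Agent $i\le k$ values $a_i,b_{i1},\ldots,b_{iL}$ at $1$ and holds $a_i$. Agent $k+j$ values $b_{1j},\ldots,b_{kj}$ at $1$ and holds them all. This assignment is envy-free and Pareto optimal. Giving each agent $i<k$ everything she values multiplies Nash welfare by a factor that tends to $L+1$ as $k\to\infty$.

Exact equality of incomes is also needed. Let two agents have budgets $1+\varepsilon$ and $1$, and utilities $(2,1)$ and $(M,1)$ for two objects. The prices $(1+\varepsilon,1)$ support an assignment whose product of utilities is $2$, while the other matching has product $M$.

For subadditive utilities the factor $2$ fails, and we can identify its replacement.

\begin{theorem}\label{th:sub}
Suppose that the utilities are subadditive. If $x$ is CEEI-DISC, then $\NW(y)\le18^{1/4}\,\NW(x)$ for every discrete assignment $y$. No smaller constant works for all $n$, even if all agents have the same utility function.
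\end{theorem}

\begin{proof}
Let $\beta(S)$ be the least number of affordable sets that partition $S$. Subadditivity gives $v_i(S)\le\beta(S)$. Put $\delta=\frac12\log_23-\frac34>0$. We claim that
\begin{equation}\label{eq:bins}
\beta(S)\le2^{p(S)+\delta\ell(S)}.
\end{equation}
By Fact~\ref{fact:basic}, this implies $\NW(y)/\NW(x)\le2^{1+\delta}=18^{1/4}$.

Write $\beta=\beta(S)$. The claim is clear for $\beta\le1$. For $\beta\ge2$, any two parts of a smallest partition together cost more than $1$, so $p(S)>\beta/2$. This proves~\eqref{eq:bins} for $\beta=2$ and for $\beta\ge4$. It also covers $\beta=3$ when $\ell(S)\ge2$, because $\frac32+2\delta=\log_23$.

Suppose that $\beta=3$ and $\ell(S)\le1$. Then $s(S)>1$. Form a set $T$ by taking small objects of $S$ in nonincreasing order of price until their total first reaches $\frac23$. Either $T$ has two objects or its last object costs less than $\frac13$. In both cases $T$ is affordable, so $S\setminus T$ is not. Hence $p(S)>\frac53>\log_23$, which proves~\eqref{eq:bins}.

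For tightness, let $n=4k$ and let $\varepsilon>0$ be sufficiently small. For $j=1,\ldots,2k$, take objects with prices
\[
p(a_j)=\tfrac12+j\varepsilon,\qquad p(b_j)=\tfrac12-j\varepsilon,\qquad p(c_j)=\tfrac12+2k\varepsilon.
\]
Add $2k^2$ objects, called grains, of price $(\frac12-2k\varepsilon)/k$ each. Every agent has the utility function $\beta(\cdot)$ defined by these prices, which is monotone and subadditive. Let $x$ consist of the $2k$ bundles $\{a_j,b_j\}$ and of $2k$ bundles each made of one $c_j$ and $k$ grains. Every bundle costs $1$, so $x$ is CEEI-DISC and all utilities are $1$.

Now reassign the objects. Each triple $\{a_j,b_{j-1},c_j\}$ with $2\le j\le2k$ has utility $3$, since no two of its objects are affordable together. The triple $\{a_1,b_{2k},c_1\}$ has utility at least $2$. Split the grains into $k+1$ singletons and $k-1$ sets of $2k+1$ grains. Each of the latter costs more than $1$ and so has utility at least $2$. These $4k$ bundles have product of utilities at least $3^{2k-1}2^k=18^{n/4}/3$.
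\end{proof}

\section{CEEI-DISC versus CEEI-FRAC}\label{sec:frac}

In this section utilities are additive, and the competing assignment may be fractional. For an assignment $x$ with positive utilities, define
\[
\mathrm{PF}(x)=\max_y\ \frac1n\sum_{i\in N}\frac{u_i(y_i)}{u_i(x_i)},
\]
where $y$ ranges over all fractional assignments. The condition $\mathrm{PF}(x)=1$ is known as \emph{proportional fairness}~\cite{Kelly}. It is the first-order condition for maximizing $\sum_i\ln u_i(x_i)$, so by Fact~\ref{fact:eg} it holds exactly when $x$ is CEEI-FRAC. We determine how large $\mathrm{PF}(x)$ can be under CEEI-DISC, and then return to Nash welfare.

Let $t_1=1$ and $t_{r+1}=t_r(t_r+1)$, which gives the sequence $1,2,6,42,1806,\ldots$. By induction, $t_q+1$ divides $t_r$ for $q<r$, and
\begin{equation}\label{eq:syl}
\sum_{q<r}\frac1{t_q+1}=1-\frac1{t_r}.
\end{equation}
Put $h_\infty=\sum_{r\ge1}1/t_r=1.691\ldots$. An object has \emph{class} $k$ if its price lies in $(\frac1{k+1},\frac1k]$, and its \emph{harmonic weight} is then $h(o)=1/k$. Free objects have weight $0$. We extend $h$ additively, and note that $h\ge p$.

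\begin{fact}[\cite{LL}]\label{fact:harm}
Every affordable set $S$ satisfies $h(S)\le h_\infty$.
\end{fact}

We recall the argument. Let $r$ be the first index such that $S$ has no object of class $t_r$. Remove one object of class $t_q$ for each $q<r$. By~\eqref{eq:syl}, the rest costs at most $1/t_r$. Its objects are thus free or of class at least $t_r+1$, so it weighs at most $\frac{t_r+2}{t_r+1}\cdot\frac1{t_r}=\frac1{t_r}+\frac1{t_{r+1}}$.

The main step is to show that a normalized function exceeds the harmonic weight by at most one in total, however many classes occur.

\begin{lemma}\label{lem:harm}
If $v$ is additive and normalized, then $v(z)\le1+h(z)$ for all $z\in[0,1]^O$.
\end{lemma}

\begin{proof}
Let $g=v-h$ and $T=\{o:g(o)>0\}$. It suffices to prove $g(T)\le1$, and we may assume that $T$ is nonempty. The set $T$ has at most $k-1$ objects of class $k$, since $k$ of them would be affordable and have value above $1$. In particular, it has none of class $1$.

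Scan $T$ in nonincreasing order of $g(o)/h(o)$, with free objects first. Accept an object whenever the total weight of the accepted objects stays at most $1$. The final accepted set $A$ is nonempty and affordable. Writing $\eta=1-h(A)$, we obtain $0<g(A)\le\eta\le1$.

Let $o$ be a rejected object of class $k$, and let $A'$ be the set accepted before it. Then $h(A')>1-1/k$, and so $k<1/\eta$. By the order of the scan,
\[
\eta\ge g(A')\ge\frac{g(o)}{h(o)}\,h(A')\ge(k-1)\,g(o).
\]
The rejected objects of class $k$ therefore contribute at most $\eta$ to $g(T)$. There are at most $1/\eta-1$ integers $k$ with $2\le k<1/\eta$. Hence $g(T)\le\eta+(1/\eta-1)\eta=1$.
\end{proof}

Both remaining lower bounds use the same gadget. A \emph{harmonic bundle of depth $R$} has one object of each \emph{level} $q=1,\ldots,R$, with price $\frac1{t_q+1}+\varepsilon$ for some $\varepsilon>0$. By~\eqref{eq:syl}, it costs $1-1/t_{R+1}+R\varepsilon$. An agent of \emph{type} $r\le R$ values all objects of level $q<r$ at $\frac1{t_q+1}$, all objects of level $r$ at $\frac1{t_r}$, and nothing else. These utilities are rounded prices, in the manner of the dual feasible functions of~\cite{FS}.

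\begin{lemma}\label{lem:type}
An agent of type $r\le R$ has utility $1$ for a harmonic bundle of depth $R$, and utility at most $1$ for every affordable set.
\end{lemma}

\begin{proof}
The first statement is~\eqref{eq:syl}. Each object that she values has utility strictly less than $1+1/t_r$ times its price. An affordable set thus has utility below $1+1/t_r$. That utility is a multiple of $1/t_r$, so it is at most $1$.
\end{proof}

\begin{theorem}\label{th:pf}
Over all additive instances and their CEEI-DISC assignments $x$, the supremum of $\mathrm{PF}(x)$ is $1+h_\infty=2.691\ldots$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:harm} and Fact~\ref{fact:harm}, every fractional assignment $y$ satisfies
\[
\sum_iv_i(y_i)\le n+h(O)=n+\sum_ih(x_i)\le(1+h_\infty)n.
\]

For the lower bound, fix $R$, and take $n>R$ and $\varepsilon$ sufficiently small. Every agent holds a harmonic bundle of depth $R$. Agent $r\le R$ has type $r$. Every other agent also holds a personal token of price $\varepsilon$, which is the only object she values. By Lemma~\ref{lem:type}, this assignment $x$ is CEEI-DISC. Now leave the tokens with their owners and give all $n$ objects of level $r$ to agent $r$. This shows that
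\[
\mathrm{PF}(x)\ge\frac{n-R}n+\sum_{r\le R}\frac1{t_r}.
\]
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

By the inequality of arithmetic and geometric means, Theorem~\ref{th:pf} already bounds the ratio of Nash welfare between the two notions. The next theorem gives a better bound.

\begin{theorem}\label{th:frac}
Suppose that the utilities are additive. If $x$ is CEEI-DISC and $y$ is CEEI-FRAC, possibly fractional, then $\NW(y)<2.07\,\NW(x)$.
\end{theorem}

\begin{proof}
Let $w(z)=0.51\,p(z)+0.13\,\ell(z)$. We claim that every additive normalized $v$ satisfies
\begin{equation}\label{eq:frac}
v(z)\le e^{w(z)+0.087}\qquad\text{for all }z\in[0,1]^O.
\end{equation}
Since $w(O)\le0.64n$ by Fact~\ref{fact:basic}, the claim gives $\NW(y)/\NW(x)\le e^{0.727}<2.07$.

The tangent inequality $\ln t\le\lambda t-1-\ln\lambda$ yields
\[
\ln t\le\min\{0.34\,t+0.079,\ \ 0.385\,t-0.045,\ \ 0.64\,t-0.553\}.
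\]
So it suffices to establish any one of
\begin{align}
0.34\,v(z)&\le w(z),\tag{A}\\
0.385\,v(z)&\le w(z)+0.13,\tag{B}\\
0.64\,v(z)&\le w(z)+0.64.\tag{C}
\end{align}
Among the points of $[0,1]^O$ with a given value of $w$, the function $v$ is maximized at a vertex. Such a vertex has at most one fractional coordinate, so we may assume the same of $z$. Write $s=s(z)$ and $\ell=\ell(z)$, and note that $w(z)\ge0.51s+0.385\ell$.

If $s\ge1$, Lemma~\ref{lem:small} gives $v(z)\le\frac32s+\ell$, and (A) follows. If $\frac12\le s\le1$, it gives $v(z)\le s+\frac12+\ell$. Then (B) follows, because $0.385(s+\frac12)\le0.51s+0.13$.

Now let $s<\frac12$. Put $S^-=\{o:z_o=1\}$ and $S^+=\{o:z_o>0\}$. These sets differ by at most one object, so $z$ is a convex combination of them and $s(S^+)<1$.

Suppose that $S^-$ contains a large object. Then Lemma~\ref{lem:large} applies to each $S\in\{S^-,S^+\}$. Its first alternative gives $0.385\,v(S)\le w(S)$. Its second gives
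\[
w(S)\ge0.255(\ell(S)+1)+0.13\,\ell(S)\ge0.385\,v(S)-0.13.
\]
Thus (B) holds for both sets, and by linearity it holds for $z$.

Suppose finally that $S^-$ contains no large object. If $S^+$ is affordable, then $v(z)\le1$ and (C) holds. Otherwise, $z$ consists of whole small objects of total price $s$ and a fraction $\ell<1$ of one large object of price above $1-s$. Then $v(z)\le1+\ell$ and $p(z)\ge s+\ell(1-s)\ge\ell$. Hence $w(z)\ge0.64\,\ell$, and (C) holds again.
\end{proof}

The last result shows that this bound is within one percent of the truth. In particular, Theorem~\ref{th:two} does not extend to fractional $y$.

\begin{theorem}\label{th:fraclower}
There is an additive instance with a CEEI-DISC assignment $x$ such that every CEEI-FRAC assignment has Nash welfare above $2.05\,\NW(x)$.
\end{theorem}

\begin{proof}
Let $n$ be a large multiple of $504$ and let $\varepsilon=10^{-4}$. There are $n/4$ harmonic bundles of depth $4$ and $n/4$ \emph{unit objects} of price $1$. For $j=1,\ldots,n/2$, there are objects $a_j$ and $b_j$ of prices $\frac12+j\varepsilon/n$ and $\frac12-j\varepsilon/n$. There are also $223n/504$ tokens of price $\varepsilon/n$. The agents and their bundles in $x$ are as follows.
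\begin{itemize}
\item There are $n/2$ \emph{pair agents}. The $j$-th holds $\{a_j,b_j\}$. She has utility $1$ for $a_j$, for $b_{j-1}$ if $j>1$, and for each object of level $1$.
\item For $r=2,3,4$, there are $n/(12t_r)$ agents of type $r$, which makes $29n/504$ in all. Each holds a harmonic bundle.
\item The other $223n/504$ agents are \emph{token agents}. Each has utility $1$ for her personal token and for each unit object. Of these agents, $97n/504$ hold a harmonic bundle and their own token. The remaining $n/4$ hold one unit object each, and their tokens go to one agent of type $2$.
\end{itemize}
All objects are assigned, and all bundles are affordable because $5\varepsilon<1/1806$. Every agent has utility $1$. No pair agent or token agent can afford two objects that she values. Together with Lemma~\ref{lem:type}, this shows that $x$ is CEEI-DISC.

Define a fractional assignment $y$ as follows. Pair agent $j$ gets $a_j$, half of an object of level $1$, and $b_{j-1}$ if $j>1$. Her utility is $\frac52$, or $\frac32$ if $j=1$. The agents of type $r$ share the objects of level $r$ equally, and each gets utility $3$. Each token agent gets her token and an equal share of the unit objects, for a utility of $1+\frac{126}{223}$. The object $b_{n/2}$ is assigned arbitrarily. As $n\to\infty$,
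\[
\ln\NW(y)\longrightarrow\frac12\ln\frac52+\frac{29}{504}\ln3+\frac{223}{504}\ln\frac{349}{223}>0.719>\ln2.05.
\]
By Fact~\ref{fact:eg}, every CEEI-FRAC assignment has Nash welfare at least $\NW(y)$.
\end{proof}

\end{document}
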